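# On Quantile Alignment of Similarity Scores - Realizability and Dimension Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise quantile regression gives a face verification system one threshold $q_{ab}$ for each pair of covariate groups, and thereby equalizes false acceptance rates. The resulting rule is no longer written as a cosine similarity compared with a single threshold. This article asks whether a new embedding can restore that form, and in what dimension. We show that the answer depends on the direction of the Cauchy-Schwarz inequality. If $q_{ab}>\sqrt{q_{aa}q_{bb}}$ for all $a\ne b$, a dimension polynomial in the original dimension $p$ suffices. If one of these inequalities is strictly reversed, as happens for the true quantiles of standard models, the least dimension is $e^{\Theta(p)}$. For two groups with within-group threshold $u\le 1/2$ and $pu^2$ large, its logarithm is of exact order $pu^2\log(1/u)$, however small the disparity. We also prove a strong converse: a rule of subexponential dimension that adds no false acceptance rejects nearly all cross-group pairs whose similarity lies between $0$ and the geometric mean. The converse rests on a geometric theorem, which states that every balanced bipartite graph of constant density has sphericity polynomial in its number of vertices.

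## 1 Introduction

A Facial Recognition (FR) system maps each image to a unit vector and accepts a pair of images when the inner product of their vectors exceeds a threshold. One threshold, however, produces different error rates for different kinds of pairs. Therezien et al. (2026) describe this effect by regressing the quantiles of the similarity score on the covariates of the two images. They suggest using the fitted function to recalibrate the score, an operation they call *quantile alignment*. Other corrections that act on the score have been proposed, see Salvador et al. (2021) and Linghu et al. (2024), whereas Conti et al. (2022) correct the embedding and keep a single threshold. Our purpose is to determine when a correction of the second kind can reproduce quantile alignment. To our knowledge, this question has not been studied. It is known that using one encoder for both members of a pair can be costly. Complete bipartite graphs need linear dimension (Maehara, 1984; see also Bilu and Linial, 2005), and Neyshabur et al. (2013) use them to build a data set on which symmetric binary codes are exponentially longer than asymmetric ones. Sun et al. (2026) compare shared and separate linear projections. We identify which tables of thresholds are costly and show that true conditional quantiles are among them. Our lower bounds go beyond the complete bipartite obstruction in two ways: they persist when the disparity between groups tends to zero, and when only a small fixed fraction of the acceptances has to be preserved.

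Section 2 recalls pairwise quantiles and the facts about kernels on the sphere that we use. Section 3 formulates the problem and states the dimension bounds. Section 4 applies them to true conditional quantiles and evaluates them in a dimension used in FR. Proofs and a discussion of the assumptions are deferred to the Appendix.

## 2 Background and Preliminaries

This section fixes the notation and collects the classical tools.

### 2.1 Pairwise Quantiles and Quantile Alignment

Let $X\in\mathbb S^{p-1}$, $p\ge4$, be the normalized embedding of an image and $Z\in\{1,\dots,m\}$ its covariate, or *group*. Let $(X',Z')$ be an independent copy, and let $s=\langle X,X'\rangle$ be the cosine similarity. We write $\sigma$ for the uniform distribution on the sphere.

**Assumption 1.** Each group has positive probability. Given $Z=a$, the vector $X$ has an almost everywhere positive density $\pi_a\in L_2(\sigma)$.

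The conditional cdf $F_{ab}$ of $s$ given $(Z,Z')=(a,b)$ is then continuous and strictly increasing on $[-1,1]$. At level $\tau\in(0,1)$, the pairwise pinball risk is minimized by
$$q_{ab}=Q_s(\tau\mid a,b)=F_{ab}^{-1}(\tau).$$
We take quantile alignment to mean replacing $s$ by $F_{ZZ'}(s)$. The *aligned rule* accepts when this score exceeds $\tau$, that is, when $s>q_{ZZ'}$. Its False Acceptance Rate (FAR) is $1-\tau$ for every pair of groups.

### 2.2 Kernels on the Sphere

A *$u$-pair* is a pair of unit vectors with inner product $u$ and rotation-invariant law. Let $P_k$ be the Gegenbauer polynomials of $\mathbb S^{n-1}$, $n\ge3$, defined by $P_0=1$, $P_1(u)=u$ and
$$(k+n-2)(uP_k-P_{k+1})=k(P_{k-1}-uP_k).\tag{1}$$
We use three standard facts, see Schoenberg (1942), Delsarte et al. (1977) and Dai and Xu (2013).

- **(F1)** If a square-integrable vector-valued function $\Phi$ has harmonic components $\Phi_k$ and $(y,y')$ is a $u$-pair, then $\mathbb E\langle\Phi(y),\Phi(y')\rangle=\sum_kP_k(u)\|\Phi_k\|_{L_2}^2$.
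- **(F2)** A product $P_jP_k$ is a nonnegative combination of Gegenbauer polynomials. The largest zero of $P_k$ increases strictly with $k$.
- **(F3)** If $A_0,\dots,A_L$ are positive semidefinite $m\times m$ matrices, then $\sum_k(A_k)_{ab}P_k(\langle x,x'\rangle)$ is the inner product of the images of $(x,a)$ and $(x',b)$ under a feature map of dimension at most $m\binom{n+L}{L}$.

**Sphericity.** The sphericity of a graph is the least dimension of a Euclidean space in which its vertices can be placed so that the edges are exactly the pairs at distance at most one. For $K_{n,n}$ it is at least $n$. Removing edges can reduce it drastically: Karthik and Manurangsi (2018) construct bipartite graphs with $n^{2-\varepsilon}$ edges and sphericity polylogarithmic in $n$.

## 3 Realizing Quantile Alignment by an Embedding

We first define what it means for an embedding to reproduce the aligned rule. We then bound the dimension required.

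### 3.1 Framework

A *table* is a symmetric $m\times m$ matrix $q$ with entries in $(-1,1)$ and positive diagonal. It may consist of true or estimated quantiles.

A *cosine rule of dimension $D$* consists of a threshold $t$ and a Borel map $f(x,a,\xi)\in\mathbb S^{D-1}$, abbreviated $f_a(x)$. It accepts when $\langle f_a(x),f_b(x')\rangle>t$. The variable $\xi$ is uniform on $[0,1]$ and is drawn independently for each image. Since $\xi$ can encode whatever the raw image contains beyond $(X,Z)$, the definition also covers a network retrained from scratch.

The *acceptance profile* of the rule is
$$\gamma_{ab}(u)=\mathbb P\{\langle f_a(x),f_b(x')\rangle>t\},\qquad (x,x')\text{ a }u\text{-pair}.$$
For $\eta\in[0,1)$, let $D_\eta(q,p)$ be the least dimension of a cosine rule such that
$$|\gamma_{ab}(u)-\mathbb I\{u>q_{ab}\}|\le\eta\quad\text{for all }a,b\text{ and almost every }u.$$
When $\eta=0$ we say that the rule *realizes* $q$, and we write $D(q,p)=D_0(q,p)$. Under Assumption 1, realizing $q$ is equivalent to agreeing almost surely with the rule $s>q_{ZZ'}$.

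**Remark 1** (On two encoders). The difficulty comes from using one encoder for both images. Since $\langle(x,e_a),(x',-qe_b)\rangle=\langle x,x'\rangle-q_{ab}$, two different encoders of dimension $p+m$ reproduce any table.

### 3.2 Dimension Bound Analysis - A Dichotomy

**Theorem 1.** *Fix a table $q$ and let $p\to\infty$.*

*(i) If $q_{ab}>\sqrt{q_{aa}q_{bb}}$ for all $a\ne b$, then $D(q,p)\le p^{O(1)}$.*

*(ii) If $q_{ab}<\sqrt{q_{aa}q_{bb}}$ for some $a\ne b$, then $D(q,p)=e^{\Theta(p)}$.*

Part (i) is proved in A.1. Part (ii) follows from the nonasymptotic bounds below. For $u\in(0,1)$, set
$$k(u)=\Big\lceil\frac{p-3}{2}\Big(\frac1{\sqrt{1-u^2}}-1\Big)\Big\rceil-1,\qquad\lambda(u)=\sqrt2\,u^{k}\exp\Big(-\frac{k(k-1)(1-u^2)}{2(p-2)u^2}\Big),\tag{2}$$
where $k=k(u)$. For fixed $u$, the quantity $\lambda(u)$ is exponentially small in $p$.

**Theorem 2.** *Let $q$ be a table.*

*(i) Suppose that $q_{ab}<\sqrt{q_{aa}q_{bb}}$. Put $u_*=\min(q_{aa},q_{bb})$ if $q_{ab}$ is below this minimum, and $u_*=q_{aa}q_{bb}-q_{ab}^2$ otherwise. Then*
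$$D_\eta(q,p)\ge\frac1{2\lambda(u_*)+8\eta}.$$

*(ii) Let $\bar q=\max_aq_{aa}$ and $\ell=2+\lfloor(p-1)\bar q^2/(1-\bar q^2)\rfloor$. Then*
$$D(q,p)\le m\binom{p+2\ell}{2\ell},\qquad\text{and}\qquad D_\eta(q,p)\le p+m\lceil1/\eta\rceil\quad\text{for }\eta>0.$$

**Corollary 1.** *There are universal constants $c,C>0$ such that, if $m=2$, $q_{12}<q_{11}=q_{22}=u$ and $C/\sqrt p\le u\le1/2$, then*
$$c\,pu^2\log(1/u)\le\log D(q,p)\le C\,pu^2\log(1/u).$$
*Moreover, $1/(10\eta)\le D_\eta(q,p)\le5/\eta$ whenever $\lambda(u)\le\eta\le1/p$.*

The proofs are given in A.2 and A.3. The gap $u-q_{12}$ does not appear in these bounds. When it is zero, the original embedding realizes the table in dimension $p$. As soon as it is positive, the full cost is due.

### 3.3 Safe Rules - A Strong Converse

The approximate rules of Theorem 2 may add $\eta$ to the FAR. In security applications it is more natural to forbid new acceptances and to tolerate new rejections. Call a cosine rule *safe* for $q$ if $\gamma_{ab}(u)=0$ for all $a,b$ and almost every $u\le q_{ab}$. A safe rule inherits the FAR guarantee of the aligned rule.

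One might hope that a safe rule of moderate dimension can keep a fair share of the cross-group acceptances below the geometric mean. The next result shows that it cannot.

**Theorem 3.** *Fix a table $q$ and $\varepsilon,\beta\in(0,1)$.*

*(i) Some safe rule of dimension $p^{O(1)}$ has $\gamma_{ab}(u)=1$ whenever $u>\max(q_{ab},\sqrt{q_{aa}q_{bb}}+\varepsilon)$.*

*(ii) There is $c>0$ such that, for $p$ large enough, every safe rule of dimension at most $e^{cp}$ has $\gamma_{ab}(u)\le\beta$ whenever $a\ne b$ and $|u|\le\sqrt{q_{aa}q_{bb}}-\varepsilon$.*

Below exponential dimension, a nonnegative threshold $q_{ab}$ is therefore in effect replaced by $\max(q_{ab},\sqrt{q_{aa}q_{bb}})$. The main ingredient is the following theorem.

**Theorem 4.** *For each $\beta\in(0,1]$ there is $M(\beta)<\infty$ with the following property. Let $D\ge2$ and $t\in\mathbb R$, and let $A,B$ be finite families in $\mathbb S^{D-1}$. Suppose that $\langle x,x'\rangle\le t$ for any two members of the same family, and that $\langle x,y\rangle>t$ for at least $\beta|A||B|$ pairs $(x,y)\in A\times B$. Then*
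$$\min(|A|,|B|)\le D^{M(\beta)}.$$

See A.4 and A.5 for the proofs. A finite Euclidean configuration can be moved onto a large sphere, in one more dimension, with arbitrarily small distortion. Hence every bipartite graph with $n$ vertices on each side and at least $\beta n^2$ edges has sphericity at least $n^{1/M(\beta)}-1$.

The polynomial form of this bound cannot be improved. Over a field of size $r$, the Reed-Solomon construction of Karthik and Manurangsi (2018) has $n=r^h$, $D=r^2$ and density $\binom rh/r^h$, which tends to $1/h!$ as $r\to\infty$. In particular, $M(\beta)$ must tend to infinity as $\beta\to0$.

## 4 Examples and Numerical Values

It remains to see on which side of the dichotomy true quantiles fall. The conditional means of $s$ form a Gram matrix and so obey the Cauchy-Schwarz inequality. The conditional quantiles often do the same.

### 4.1 Synthetic Examples

**Proposition 1.** *Suppose that Assumption 1 holds, and let $q_{ab}=Q_s(\tau\mid a,b)$.*

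*(a) Let $\pi_a(x)=\psi(\langle\mu_a,x\rangle)$ and $\pi_b(x)=\psi(\langle\mu_b,x\rangle)$, where $\psi$ is strictly increasing and $\mu_a\ne\mu_b$ are unit vectors. Then $q_{ab}<q_{aa}=q_{bb}$ at every level $\tau$.*

*(b) If $\int\pi_a\pi_b\,d\sigma<\min(\int\pi_a^2\,d\sigma,\int\pi_b^2\,d\sigma)$, then $q_{ab}<\min(q_{aa},q_{bb})$ for all $\tau$ close to $1$, and*
$$\liminf_{\tau\to1}D(q,p)\ge e^{(p-4)/8}/(2\sqrt2).$$

Part (a) covers von Mises-Fisher groups with a common concentration, however close their centers. Part (b) covers any two distinct densities of equal $L_2$ norm.

Theorem 2 shows that one level can be realized in finite dimension. No single embedding can serve arbitrarily high levels, unless there was nothing to correct.

**Proposition 2.** *Suppose that Assumption 1 holds. If one map $f$ into the unit sphere of a separable Hilbert space reproduces the aligned rules at levels $\tau_i\to1$, with thresholds $t_i$, then $X$ is independent of $Z$.*

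Both propositions are proved in A.6.

### 4.2 Application to Facial Recognition

Take $p=512$, a common embedding dimension, and suppose that $q_{ab}<u=\min(q_{aa},q_{bb})$. Table 1 evaluates the bound of Theorem 2. It involves no data or simulation.

| $u$ | $k(u)$ | $\lambda(u)$, rounded | lower bound on $D(q,512)$ |
|---|---|---|---|
| 0.3 | 12 | $2.0\times10^{-7}$ | $2.4\times10^{6}$ |
| 0.4 | 23 | $7.4\times10^{-11}$ | $6.7\times10^{9}$ |
| 0.5 | 39 | $3.3\times10^{-14}$ | $1.5\times10^{13}$ |

*Table 1: Dimension needed by one encoder. Two encoders need at most $512+m$.*

Therezien et al. (2026) report that the upper impostor quantiles decrease when the two faces differ in hair length. This points to the same pattern of a cross-group threshold lying below the within-group ones.

## 5 Conclusion

Quantile alignment at one level can always be built into the embedding. The geometric mean of the within-group thresholds separates polynomial cost from exponential cost, and it is also the limit for safe rules of subexponential dimension. A system that needs the aligned decisions should therefore correct the score or use two encoders. We have not determined the constant in Corollary 1, the behavior of tables on the boundary of the dichotomy, or the true growth of $M(\beta)$. Our proof gives a very large value for $M(\beta)$, so Theorem 3 is only asymptotic.

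## A Technical Proofs

### A.1 Proof of Theorem 1(i)

Choose an odd $k$ such that $(\sqrt{q_{aa}q_{bb}}/q_{ab})^k\le1/(2m)$ for all $a\ne b$. Put $t=\min_aq_{aa}^k$, and choose an odd $N>k$ such that $t\,q_{aa}^{-N}\ge2$ for all $a$. Define
$$K_{ab}(s)=t\,(s/q_{ab})^k\quad(a\ne b),\qquad K_{aa}(s)=t\big[(1-\theta_a)(s/q_{aa})^k+\theta_a(s/q_{aa})^N\big].$$
The value $K_{aa}(1)$ is at most $1$ for $\theta_a=0$ and at least $1$ for $\theta_a=1/2$. Fix $\theta_a\in[0,1/2]$ so that it equals $1$.

The matrix of coefficients of $s^N$ is diagonal and nonnegative. The matrix of coefficients of $s^k$ becomes diagonally dominant when row and column $a$ are multiplied by $q_{aa}^{k/2}$, so it is positive semidefinite too. Since $\langle x,x'\rangle^j=\langle x^{\otimes j},x'^{\otimes j}\rangle$, the kernel $K$ is an inner product of unit vectors of dimension at most $m(p^k+p^N)$. Each $K_{ab}$ is strictly increasing and equals $t$ at $q_{ab}$, so this rule realizes $q$. ∎

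### A.2 Two Estimates for Gegenbauer Polynomials

**Lemma 1.** *Let $n\ge3$, $u\in(0,1)$ and $w=\sqrt{1-u^2}$.*

*(a) If $\ell-1>(n-1)u^2/w^2$, the largest zero of $P_\ell$ exceeds $u$.*

*(b) If $k$ is an integer with $0\le k\le\frac{n-2}2(\frac1w-1)$, then for all $j\ge0$,*
$$P_j(u)\ge-\sqrt2\,u^k\exp\Big(-\frac{k(k-1)w^2}{2(n-1)u^2}\Big).$$

*Proof.* All polynomials are evaluated at $u$. As long as $P_0,\dots,P_{j-1}>0$, put $r_j=P_j/P_{j-1}$ and $d_j=u-r_j$. Then $d_1=0$, and (1) reads
$$d_{j+1}=\frac j{j+n-2}\Big(\frac1{r_j}-u\Big).$$
If $0<r_j\le u$, then $1/r_j-u\ge w^2/u+d_j$. By induction, $d_j\ge(j-1)w^2/((n-1)u)$, that is,
$$r_j\le u\Big(1-\frac{(j-1)w^2}{(n-1)u^2}\Big).\tag{3}$$

(a) If $P_0,\dots,P_{\ell-1}>0$, then (3) gives $P_\ell(u)<0$, while $P_\ell(1)=1$. Otherwise some $P_j$ with $j<\ell$ has a zero in $[u,1)$, and (F2) applies.

(b) Put $\rho=(1-w)/u\in(0,u]$. We have $u-\rho=w(1-w)/u$ and $1/\rho-u=w(1+w)/u$. For $j\le k$ we also have $j/(j+n-2)\le(1-w)/(1+w)$. Hence $r_j\ge\rho$ implies $d_{j+1}\le u-\rho$, which means $r_{j+1}\ge\rho$. It follows that $P_0,\dots,P_{k+1}>0$ and $0\le d_{k+1}\le w\rho\le w$.

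Let $E_j=P_j^2-2uP_jP_{j+1}+P_{j+1}^2$. Then
$$E_j=(uP_j-P_{j+1})^2+w^2P_j^2,\qquad E_{j-1}=(P_{j-1}-uP_j)^2+w^2P_j^2,$$
so (1) gives $E_j\le E_{j-1}$. For $j\ge k$,
$$w^2P_j^2\le E_k=(d_{k+1}^2+w^2)P_k^2\le2w^2P_k^2.$$
Bounding $P_k=r_1\cdots r_k$ by (3) completes the proof. ∎

### A.3 Proof of Theorem 2 and Corollary 1

The lower bound uses the least eigenvalue of a distance graph on the sphere, as Bachoc et al. (2009) do for chromatic numbers. Briët and Zuiddam (2016) prove related bounds for orthogonal representations. The polynomial in the upper bound is adapted from Kabatiansky and Levenshtein (1978).

**Choice of the test pairs.** For angles $\phi_a,\phi_b\in[0,\pi/2)$ and $i,j\in\{a,b\}$, put
$$s_{ij}(v)=v\cos\phi_i\cos\phi_j+\sin\phi_i\sin\phi_j.$$
We choose the angles so that
$$s_{aa}(u_*)\le q_{aa},\qquad s_{bb}(u_*)\le q_{bb},\qquad s_{ab}(u_*)>q_{ab}.\tag{4}$$
If $q_{ab}<\min(q_{aa},q_{bb})$, take both angles equal to zero. Otherwise $0<u_*<\min(q_{aa},q_{bb})$, and we can choose them so that the first two relations are equalities. Then
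$$q_{aa}q_{bb}-s_{ab}(u_*)^2=u_*\sin^2(\phi_a-\phi_b)<q_{aa}q_{bb}-q_{ab}^2.$$
Since $s_{ab}(u_*)>0$, the third relation follows.

Consider a rule of dimension $D$ with error at most $\eta$. Each $s_{ij}$ is affine and strictly increasing. For almost every $v<u_*$ close to $u_*$, the relations (4) therefore hold at $v$, and the rule errs with probability at most $\eta$ on $s_{ij}(v)$-pairs from groups $(i,j)$. Fix such a $v$.

**Obtuse differences.** Draw $e$ from $\sigma$, and then a $v$-pair $(y,y')$ in the unit sphere of $e^\perp$. Put $x_i=\cos\phi_i\,y+\sin\phi_i\,e$, and define $x_i'$ from $y'$ in the same way. Each $(x_i,x_j')$ is an $s_{ij}(v)$-pair. Using four independent copies of $\xi$, set
$$\delta=f_a(x_a)-f_b(x_b),\qquad\delta'=f_a(x_a')-f_b(x_b').$$
With probability at least $1-4\eta$, the two within-group scores are at most $t$ and the two cross-group scores exceed $t$. On this event $\langle\delta,\delta'\rangle<0$.

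**Spectral bound.** Let $z=\delta/\|\delta\|$, or a fixed unit vector if $\delta=0$. Put $\Phi=(z,\ zz^\top-I/D)$, so that $\|\Phi\|^2\le2$, and define $z'$ and $\Phi'$ likewise. With $W=\langle z,z'\rangle$,
$$\langle\Phi,\Phi'\rangle=W+W^2-1/D.$$
The quantity $W+W^2$ is nonpositive when $W\le0$ and is always at most $2$. Thus $\mathbb E\langle\Phi,\Phi'\rangle\le8\eta-1/D$.

Now condition on $e$ and integrate out the copies of $\xi$. Fact (F1) and Lemma 1(b), with $n=p-1$, give $\mathbb E\langle\Phi,\Phi'\rangle\ge-2\lambda(v)$. Hence $1/D\le2\lambda(v)+8\eta$. The function $\lambda$ is left-continuous, so letting $v\uparrow u_*$ proves (i).

**Exact construction.** Take $n=p$. By Lemma 1(a), the largest zero $\zeta$ of $P_\ell$ exceeds $\bar q$. Since $P_j(\zeta)>0$ for $j<\ell$, the Christoffel-Darboux formula shows that $g(s)=P_\ell(s)/(s-\zeta)$ is a positive combination of $P_0,\dots,P_{\ell-1}$. By (F2), the polynomial
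$$(s-q_{aa})g^2=P_\ell\,g+(\zeta-q_{aa})g^2$$
has nonnegative Gegenbauer coefficients, and its coefficient $b_a$ on $P_0$ is positive. Define
$$K_{ab}(s)=(s-q_{ab})\big(\epsilon+\mathbb I\{a=b\}\,g(s)^2\big).$$

The coefficient matrix of $P_0$ is $\operatorname{diag}(b_a)-\epsilon q$, which is positive semidefinite for small $\epsilon>0$. That of $P_1$ is a nonnegative diagonal matrix plus $\epsilon$ times the all-ones matrix. The others are diagonal and nonnegative. By (F3), $K$ has a feature map of dimension at most $m\binom{p+2\ell}{2\ell}$. The features are nonzero because $K_{aa}(1)>0$, and $K_{ab}(s)$ has the sign of $s-q_{ab}$. The normalized features therefore realize $q$ with $t=0$.

**Approximate construction.** Use $\xi$ to give each image a uniform label $h\in\{1,\dots,N\}$, where $N=\lceil1/\eta\rceil$. The $mN\times mN$ matrix with entries $mN\,\mathbb I\{(a,h)=(b,h')\}-q_{ab}$ is diagonally dominant. It is thus the Gram matrix of vectors $v_{a,h}\in\mathbb R^{mN}$. Normalize $(x,v_{a,h})$ and take $t=0$. The decision is correct unless $h=h'$, which has probability at most $\eta$. This proves (ii).

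**Conclusion.** For a fixed table, $k(u_*)$ and $\ell$ are both of order $p$, which gives Theorem 1(ii). In the setting of Corollary 1,
$$k(u)\ge(p-3)u^2/4-1,\qquad(p-1)u^2\le\ell\le2+4pu^2/3.$$
The first claim follows from $\lambda(u)\le\sqrt2u^{k(u)}$ and $\binom{p+2\ell}{2\ell}\le(2e/u^2)^{2\ell}$. The second is immediate from Theorem 2. ∎

### A.4 Proof of Theorem 4

We need a classical bound on spherical codes (Delsarte et al., 1977).

**Lemma 2.** *At most $4D$ unit vectors of $\mathbb R^D$ can have pairwise inner products at most $1/(2D)$.*

*Proof.* Let $(c_{ij})$ be the Gram matrix of $N$ such vectors. We have $\sum c_{ij}\ge0$ and $\sum c_{ij}^2\ge N^2/D$. Therefore $N^2/(2D)\le\sum_{i,j}(c_{ij}+1)(c_{ij}-\frac1{2D})\le2N$. ∎

Call $(x,y)\in A\times B$ an *edge* if $\langle x,y\rangle>t$. The existence of an edge forces $t<1$, and Lemma 2 settles the case $t\le0$. So let $0<t<1$. We prove the following density increment.

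**Claim.** *There are $M_0$ and $\rho\in(0,1)$, depending only on $\beta$, with the following property. If $\min(|A|,|B|)\ge D^{M_0}$ and the edge density is $d\ge\beta$, then some $A'\subset A$ and $B'\subset B$ with $|A'|\ge\rho|A|$ and $|B'|\ge\rho|B|$ have edge density at least $1.01\,d$.*

The theorem follows from the claim. Take $L$ with $1.01^L\beta>1$. The claim cannot be applied $L$ times in a row, so $\min(|A|,|B|)<\rho^{-L}D^{M_0}$. The constant is absorbed into the exponent because $D\ge2$.

To prove the claim, fix an integer $j\ge4$ such that
$$4^{1-j}+4j^{-2}+20j^{-1/2}\le\beta/800.\tag{5}$$
Below, $M_0$ is taken large enough in terms of $j$ and $\beta$. The centering step is in the spirit of Hersch (1970). Positivity of odd moments is used as in Kelley and Meka (2023), and the Gaussian comparison is an anisotropic form of the inequality of Sidelnikov (1974).

**Change of frame.** Equip $\mathbb R^D\times\mathbb R$ with the form $[(w,h),(w',h')]=\langle w,w'\rangle-hh'$. Let $\Lambda$ be a linear map that preserves this form and the cone $\{h>\|w\|\}$. For $x\in A\cup B$, write
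$$(w_x,h_x)=\Lambda\big(x,\sqrt t\big)\big/\sqrt{1-t}.$$
Then $\|w_x\|^2=1+h_x^2$, and $\langle w_x,w_y\rangle-h_xh_y$ has the sign of $\langle x,y\rangle-t$. Call $x$ *regular* if $h_x>h_0:=(2D)^{-1/2}$.

For every $\Lambda$, each family has at most $8D$ irregular points. Indeed, $h_x$ is a positive multiple of $\sqrt t-\langle x,z\rangle$, where $(z,1)$ is proportional to $\Lambda^{-1}(0,1)$ and $\|z\|<1$. If two members of one family have $h\le0$, their projections on $z^\perp$ have inner product at most $t-t/\|z\|^2<0$. If two members have $0<h\le h_0$, their normalized vectors $w$ have inner product at most $h_0^2$. By Lemma 2, each of the two kinds has at most $4D$ members.

For regular points put $c_x=w_x/h_x$. Then $\|c_x\|^2\le3D$, and
$$\langle c_x,c_y\rangle>1\iff\langle x,y\rangle>t.$$

**Centering.** The function $\Lambda\mapsto\sum_{x\in A}\log\max(h_x,h_0)$ is bounded below. Fix $\Lambda$ at which it is within $1$ of its infimum. Let $n$ be the number of regular points of $A$, and let $\bar c$ be the mean of their vectors $c_x$.

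For $\|z\|\le1/2$, composing $\Lambda$ with the Lorentz boost of velocity $z$ replaces $h_x$ by $(h_x-\langle z,w_x\rangle)/\sqrt{1-\|z\|^2}$. The term of $x$ in the sum changes as follows.

- If $x$ is regular before and after, the change is $\log(1-\langle z,c_x\rangle)-\frac12\log(1-\|z\|^2)\le\|z\|^2-\langle z,c_x\rangle$.
- If $x$ is regular only before, the change is nonpositive, so the same bound holds after adding $\sqrt{3D}$.
- If $x$ is irregular before, the new value of $h_x$ is at most $2$, because $h_x\le1/2$ and $\|w_x\|\le1+|h_x|$. The change is at most $\log(2/h_0)$.

Each of the last two cases concerns at most $8D$ points, and the total change is at least $-1$. Hence $\langle z,\bar c\rangle\le\|z\|^2+CD^2/n$ for a universal $C$. Taking $z$ of norm $D/\sqrt n$ in the direction of $\bar c$ gives
$$\|\bar c\|\le(C+1)D/\sqrt n\le1/(8\sqrt j).\tag{6}$$

**Moments.** From now on, $x,x'$ are uniform among the regular points of $A$, and $y$ is uniform among those of $B$, all three independently. Let $W=\langle c_x,c_{x'}\rangle$. We have $W\le1$ unless $x=x'$, so
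$$\mathbb EW_+^{2j+1}\le1+(3D)^{2j+1}/n\le2.$$
Also $\mathbb EW^{2j+1}=\|\mathbb Ec_x^{\otimes(2j+1)}\|^2\ge0$. Therefore $\mathbb E|W|^{2j+1}\le4$, and $\mathbb EW^{2i}\le4$ for $i\le j$. The same argument applies to $B$. In terms of tensors,
$$\|\mathbb Ec_x^{\otimes2i}\|\le2,\qquad\|\mathbb Ec_y^{\otimes2i}\|\le2\qquad(i\le j).\tag{7}$$

**Control of the small eigenvalues.** Let $\Sigma=\mathbb Ec_xc_x^\top$, and let $H$ be the span of its eigenvectors with eigenvalue above $1/j$. By (7), $\dim H\le4j^2$. Let $\Gamma$ equal $\Sigma$ on $H^\perp$ and $0$ on $H$, and put $T=\operatorname{tr}\Gamma^2$. Take independent $g,g'\sim\mathcal N(0,\Gamma)$. By Jensen's inequality,
$$\mathbb E\langle c_x,g\rangle^{2j}=(2j-1)!!\ \mathbb E(c_x^\top\Gamma c_x)^j\ge(2j-1)!!\ T^j.$$

The variable $G=g^\top\Gamma g$ is a combination of independent $\chi^2_1$ variables, with weights that are at most $j^{-2}$ and sum to $T$. Gaussian integration by parts gives $\mathbb EG^i\le(T+2(i-1)j^{-2})\,\mathbb EG^{i-1}$. Thus
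$$\|\mathbb Eg^{\otimes2j}\|^2=\mathbb E\langle g,g'\rangle^{2j}=(2j-1)!!\ \mathbb EG^j\le(2j-1)!!\ (T+2/j)^j.$$
Since $\mathbb E\langle c_x,g\rangle^{2j}=\langle\mathbb Ec_x^{\otimes2j},\mathbb Eg^{\otimes2j}\rangle$, the Cauchy-Schwarz inequality and (7) yield
$$(2j-1)!!\ T^{2j}\le4(T+2/j)^j.$$
We have $(2j-1)!!\ge(j/e)^j$ and $4^{1/j}e\le4$. Hence $(jT)^2\le4jT+8$, and so $T\le6/j$. Using (7) once more,
$$\mathbb E\,c_y^\top\Gamma c_y\le2\sqrt T\le5/\sqrt j.\tag{8}$$

**Covering the edges by rectangles.** Write $\|v\|_\Sigma^2=v^\top\Sigma v=\mathbb E\langle c_x,v\rangle^2$. By Jensen's inequality and (7),
$$\mathbb E\|c_y\|_\Sigma^{2j}\le\mathbb E\langle c_x,c_y\rangle^{2j}\le4.$$
So $\|c_y\|_\Sigma\le2$ for all but a fraction $4^{1-j}$ of the regular points of $B$.

Let $v_1,\dots,v_N$ be a $(1/j)$-net inside the ball of radius $2$ of $(H,\|\cdot\|_\Sigma)$, with $N\le N_0:=(1+4j)^{4j^2}$. Partition the regular points $y$ with $\|c_y\|_\Sigma\le2$ into sets $B_1,\dots,B_N$, according to a net point nearest to the projection of $c_y$ on $H$. Then
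$$\|c_y-v_l\|_\Sigma^2\le j^{-2}+c_y^\top\Gamma c_y\qquad(y\in B_l).\tag{9}$$

Let $A_l$ be the set of regular $x\in A$ with $\langle c_x,v_l\rangle>1/2$. Since $\|v_l\|\le2\sqrt j$, the variable $\langle c_x,v_l\rangle$ has mean at most $1/4$ by (6). Its variance is at most $4$. Cantelli's inequality gives $|A_l|\le\frac{64}{65}|A|$. The disjoint rectangles $A_l\times B_l$ therefore cover at most a fraction $64/65$ of $A\times B$.

An edge $(x,y)$ with $y\in B_l$ and $x$ regular but outside $A_l$ satisfies $\langle c_x,c_y-v_l\rangle>1/2$. By Markov's inequality, (8) and (9), there are at most $(4j^{-2}+20j^{-1/2})|A||B|$ such edges.

**Conclusion.** The pairs containing an irregular point form a fraction at most $16D/D^{M_0}\le\beta/800$ of $A\times B$. By (5), the rectangles thus miss at most $\beta|A||B|/400$ edges. Put $\rho=\beta/(400N_0)$. Discarding the rectangles with fewer than $\rho|A||B|$ pairs loses at most another $\beta|A||B|/400$ edges.

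The remaining rectangles contain at least $0.995\,d\,|A||B|$ edges. One of them has density at least $\frac{65}{64}\cdot0.995\,d>1.01\,d$, and its sides have sizes at least $\rho|A|$ and $\rho|B|$. This proves the claim. ∎

### A.5 Proof of Theorem 3

For (i), decrease $\varepsilon$ if necessary, so that replacing each off-diagonal entry by $\max(q_{ab},\sqrt{q_{aa}q_{bb}}+\varepsilon)$ gives a table. Apply the construction of A.1 to that table.

For (ii), let $|u|\le\sqrt{q_{aa}q_{bb}}-\varepsilon$. Choose $r_a,r_b$ with $r_ar_b=u$ and $r_i^2=q_{ii}|u|/\sqrt{q_{aa}q_{bb}}$. Then $r_i^2\le q_{ii}-\varepsilon'$, where $\varepsilon'=\varepsilon\min(q_{aa},q_{bb})$.

Take a unit vector $e$ and two subspaces $E_a,E_b$ of dimension $p'=\lfloor(p-1)/2\rfloor$, mutually orthogonal and in uniformly random position. For each $i\in\{a,b\}$, draw
$$n=\big\lfloor\sqrt{\beta/2}\ \exp(p'\varepsilon'^2/4)\big\rfloor$$
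points $r_ie+\sqrt{1-r_i^2}\,\omega$, with the $\omega$ independent and uniform on the unit sphere of $E_i$. Assign these points to group $i$.

Two of the vectors $\omega$ in the same subspace have inner product above $\varepsilon'$ with probability at most $\exp(-p'\varepsilon'^2/2)$. So with probability at least $1-\beta/2$, all similarities within each group $i$ are at most $q_{ii}$. Each within-group pair has a rotation-invariant law and a similarity with a density. On this event, a safe rule therefore almost surely rejects all within-group pairs.

Every cross-group pair is a $u$-pair, so the expected fraction of them that is accepted equals $\gamma_{ab}(u)$. If $\gamma_{ab}(u)>\beta$, some outcome has no accepted pair within a group and a fraction at least $\beta/2$ accepted across groups. Theorem 4, applied to the images of the points under $f$, gives $n\le\max(D,2)^{M(\beta/2)}$. This fails for $D\le e^{cp}$ when $c$ is small and $p$ is large. ∎

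### A.6 Proof of Propositions 1 and 2

**Proposition 1(a).** We use a reflection argument, as in Baernstein and Taylor (1976). Let $R$ be the reflection that exchanges $\mu_a$ and $\mu_b$. It exchanges the two laws, so $F_{aa}=F_{bb}$. The function $h=\pi_a-\pi_b$ is odd under $R$ and positive on the hemisphere $S_+=\{\langle x,\mu_a-\mu_b\rangle>0\}$. For $x,x'\in S_+$ we have $\langle x,Rx'\rangle<\langle x,x'\rangle$. Folding the integral $\iint h(x)h(x')\mathbb I\{\langle x,x'\rangle>u\}\,d\sigma\,d\sigma$ onto $S_+^2$ gives
$$F_{ab}(u)-F_{aa}(u)=\iint_{S_+^2}h(x)h(x')\,\mathbb I\{\langle x,Rx'\rangle\le u<\langle x,x'\rangle\}\,d\sigma\,d\sigma.$$
For $|u|<1$, the indicator equals one when $x$ and $x'$ are near the pole of $S_+$. Hence $F_{ab}(u)>F_{aa}(u)$, and the claim follows.

**Proposition 1(b).** Let $M_u$ be the operator that averages over the cap $\{x':\langle x,x'\rangle>u\}$, and let $\alpha(u)$ be the measure of this cap. Then
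$$1-F_{ab}(u)=\alpha(u)\,\langle\pi_a,M_u\pi_b\rangle_{L_2},\tag{10}$$
and $M_u$ tends strongly to the identity on $L_2(\sigma)$ as $u\to1$. Thus $F_{ab}(u)>\max(F_{aa}(u),F_{bb}(u))$ for all $u<1$ close to $1$. All the quantiles tend to $1$ as $\tau\to1$, which gives the first claim. The second follows from Theorem 2, because (2) gives
$$\limsup_{u\to1}\lambda(u)\le\sqrt2\exp\Big(-\frac{(p-3)^2}{8(p-2)}\Big)\le\sqrt2\,e^{-(p-4)/8}.$$

**Proposition 2.** By separability, the new score of an independent pair exceeds any fixed number below $1$ with positive probability. It exceeds $t_i$ with probability $1-\tau_i\to0$, so $t_i\to1$.

Let $\bar f_a$ be the mean of $f_a$ over $\xi$, and put $u_i=Q_s(\tau_i\mid a,b)$. Almost all pairs from groups $(a,b)$ with similarity above $u_i$ are accepted, so $\langle\bar f_a,M_{u_i}\bar f_b\rangle_{L_2}\ge t_i$. In the limit, $\int\langle\bar f_a,\bar f_b\rangle\,d\sigma=1$. Since $f$ has unit norm, $f(x,a,\xi)$ is almost surely a function of $x$ alone.

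The acceptance profiles, and hence the quantiles $u_i$, then do not depend on $(a,b)$. By (10),
$$\langle\pi_a-\pi_b,M_{u_i}(\pi_a-\pi_b)\rangle_{L_2}=0.$$
Letting $i\to\infty$, as in Maa et al. (1996), gives $\pi_a=\pi_b$. ∎

## B Discussion on the Assumptions

### B.1 General Covariates

The lower bounds do not require $Z$ to be discrete. Let $\mathcal Z_a,\mathcal Z_b$ be sets of covariate values of positive probability, on each of which $X$ has a positive density. Suppose that the threshold function is at least $q_{aa}$ on $\mathcal Z_a^2$, at least $q_{bb}$ on $\mathcal Z_b^2$, and at most $q_{ab}$ on $\mathcal Z_a\times\mathcal Z_b$. The exact value of $Z$ can be absorbed into $\xi$. The proofs of Theorems 2(i) and 3(ii) then apply unchanged, since they use only rejection below the within-group thresholds and acceptance above the cross-group one.

### B.2 Scope of the Lower Bounds

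Under Assumption 1, exact realization and safety do not depend on the densities. The error $\eta$ and the acceptance fraction $\beta$, by contrast, are measured on uniformly oriented pairs of a given similarity. Our results therefore do not exclude a small embedding that agrees with the aligned rule on most pairs drawn from one particular concentrated law. Nor do they exclude a small embedding that equalizes false acceptance rates by making different decisions.
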